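\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{A Single Sum-of-Squares Certificate for Viability of Arbitrary Closed Semi-Algebraic Sets under Polytopic Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set is viable if, at each of its points, some admissible input produces a tangent velocity. For polynomial control-affine systems, Clark characterized viability of a closed semi-algebraic set by exponentially many sum-of-squares (SOS) programs, assuming a constraint qualification called practicality. This paper removes both the assumption and the enumeration when the inputs lie in a bounded polyhedron: viability of any closed semi-algebraic set is equivalent to feasibility, at some degree, of one explicit SOS constraint. The number of indeterminates is linear for practical sets. Each degenerate piece adds a term that is exponential only in the number of states on which that piece depends. For unbounded input polyhedra, we obtain one SOS constraint for practical sets, and an exact hierarchy for viability with locally bounded inputs for all closed semi-algebraic sets. Finally, we prove that deciding viability is $\forall\R$-complete for practical sets and $\forall\exists\R$-complete in general, even for linear systems with one input. Hence no test based on infeasibility of efficiently computable polynomial systems covers all sets, unless these classes coincide.
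\end{abstract}

\section{Introduction}
\label{sec:intro}
Safety requirements on a control system are commonly met by finding a set of acceptable states in which the system can be kept. Controllers based on Control Barrier Functions (CBFs) follow this pattern \cite{ames}. Their guarantees depend on the set being \emph{viable}, meaning that a velocity tangent to the set is available at each of its points. Viability therefore has to be verified before the controller is used.

Clark \cite[Theorem 5]{clark} gave an exact algebraic test for polynomial control-affine systems and for finite unions of sets defined by polynomial inequalities. The test has two limitations. First, every piece of the union must be \emph{practical}. This rules out cusps, vanishing gradients, and equality constraints, and without it the test can accept a set that is not viable. Second, the test uses one sum-of-squares (SOS) program for each pattern of active constraints, so that an intersection of $r$ constraints leads to $2^{r}$ programs.

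In this paper, we remove both limitations for inputs in a bounded polyhedron. Our main result, Theorem \ref{thm:main}, states that an arbitrary closed semi-algebraic set is viable if and only if one explicit SOS constraint is feasible. The difficulty is that, at a degenerate point, the gradients of the constraints do not determine the tangent cone. We therefore avoid tangent cones. We show that viability fails exactly when some state of the set is forced into a small closed ball that misses the set. That a ball misses a piece can in turn be expressed by the existence of finitely many multipliers. A practical piece needs one multiplier per constraint. For any other piece, the number of multipliers is exponential only in the number of states on which the piece depends.

We also treat unbounded input polyhedra. For practical sets, one SOS constraint again replaces the family of \cite{clark}. For general sets, we certify viability with locally bounded inputs, a stronger property that, unlike viability itself, guarantees that safe trajectories exist.

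Finally, we determine the cost of dropping practicality. Deciding viability is complete for the class $\forall\R$ on practical sets, and for the next class $\forall\exists\R$ in general. The latter holds already for compact sets defined by cubic inequalities and linear systems with one input. Unless the two classes coincide, the size of our construction cannot be made polynomial for all sets. As in \cite{clark}, we do not bound the degree of the final SOS certificate. Our size bounds concern the polynomial system from which it is built.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} fixes the model and the results we use. Section \ref{sec:verification} contains the certificates and the complexity results. Section \ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}
The closest work is \cite{clark}, from which we take the strategy of describing violations by dual multipliers and then applying the Positivstellensatz. Dai et al. \cite{dai} used this strategy to characterize compatibility of a control Lyapunov function with a CBF, and removed sign constraints by squaring variables, as we do. Jiang and Clark \cite{jiang} verify unions of CBFs under switching controllers. Their conditions are sufficient and require a strict margin, and the more general of their two tests enumerates subsets of the CBFs. Alaoui et al. \cite{alaoui} characterize invariance of time-varying sets under the Abadie constraint qualification. All of these works test the gradients of the constraints.

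For systems without inputs, invariance of arbitrary semi-algebraic sets has complete characterizations by higher Lie derivatives \cite{liu,platzer}. These use the unique analytic trajectory through each state, which a controlled system does not have. Viability is also a first-order sentence over the reals, so quantifier elimination \cite{bpr} decides it and could in principle produce some equivalent polynomial system. Our system is instead written down directly from the data, with no elimination or case distinction.

Two of our tools are classical. The first is the proximal normal form of the viability theorem \cite{clsw}, of which Lemma \ref{lem:ball} is a version with a quantitative margin. The second is the critical point method. Lemma \ref{lem:alternative} combines the perturbed product of constraints of Grigoriev and Vorobjov \cite{gv}, the finite gradient ideals of Hanzon and Jibetean \cite{hj}, and sums of squares modulo gradient or zero-dimensional ideals \cite{nds,bkm}. Proposition \ref{prop:weakest} is modeled on the theorem of Gould and Tolle \cite{gt} on the weakest constraint qualification in optimization.

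Regarding complexity, \cite[Theorem 8]{clark} shows that viability verification is NP-hard. Villanueva and Houska \cite{vh} proved coNP-completeness for polytopes under discrete-time linear dynamics. In their reduction, the input vector plays the role of an existentially quantified variable. In ours, a single input transmits all such variables over time. We rely on the complete problems for $\forall\exists\R$ due to Schaefer and \v{S}tefankovi\v{c} \cite{ss}, which extend those of \cite{dcosta}, and on their technique of combining effective bounds with repeated squaring.

\section{Model and Preliminaries}
\label{sec:model}
This section introduces the system and the sets under study, and then states the known results that we need.

\subsection{System Model and Safety Definitions}
The dynamics are
\begin{equation}
\label{eq:dynamics}
\dot{x} = F(x,u) \triangleq f(x)+g(x)u, \qquad u \in \cU,
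\end{equation}
where $x\in\R^{n}$, the maps $f$ and $g$ are polynomial, and $\cU=\{u\in\R^{m}: Au\leq c\}$ is a nonempty polyhedron with $A\in\R^{p\times m}$. Every closed semi-algebraic set has a description \cite[Theorem 2.7.2]{bcr}
\begin{equation}
\label{eq:set}
\cC=\bigcup_{i=1}^{s}\cC_{i},\qquad \cC_{i}=\bigcap_{j=1}^{r_{i}}\{x: b_{ij}(x)\geq 0\},
\end{equation}
and we assume that one is given. We call the sets $\cC_{i}$ \emph{pieces}. Let $r=\sum_{i}r_{i}$, and let $d\geq 1$ bound the degrees of $f$, $g$, and the $b_{ij}$. We write $b_{i}$ for the vector with entries $b_{ij}$, $\nabla b_{i}$ for its $r_{i}\times n$ Jacobian, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

The \emph{tangent cone} $\cT_{\cC}(x)$ consists of all limits of vectors $v_{k}$ such that $x+\tau_{k}v_{k}\in\cC$ for some $\tau_{k}\downarrow 0$. It is the union of the cones $\cT_{\cC_{i}}(x)$ over the pieces containing $x$. A vector $w$ is a \emph{proximal normal} to $\cC$ at $x\in\cC$ if, for some $\alpha>0$,
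\begin{equation}
\label{eq:proximal}
2\alpha w^{T}\xi\leq\|\xi\|^{2}\quad\text{whenever } x+\xi\in\cC.
\end{equation}
In that case \eqref{eq:proximal} holds for every smaller $\alpha>0$, and $w^{T}v\leq 0$ for all $v\in\cT_{\cC}(x)$.

\begin{definition}
\label{def:viable}
An input $u\in\cU$ is \emph{tangent} at $x\in\cC$ if $F(x,u)\in\cT_{\cC}(x)$. The set $\cC$ is \emph{viable} if every $x\in\cC$ has a tangent input. It is \emph{viable with locally bounded inputs} if these inputs can be chosen bounded on each bounded subset of $\cC$.
\end{definition}

The first notion is that of \cite{clark}, and the two agree when $\cU$ is bounded. For $x\in\cC_{i}$, define the linearized cone
$$\cL_{i}(x)=\{v:\nabla b_{ij}(x)v\geq 0\text{ for all $j$ with }b_{ij}(x)=0\},$$
which contains $\cT_{\cC_{i}}(x)$.

\begin{definition}
The piece $\cC_{i}$ is \emph{practical} if, for each $x\in\cC_{i}$, some $v$ satisfies $b_{i}(x)+\nabla b_{i}(x)v>0$ entrywise. It is \emph{qualified} if, for each $x\in\cC_{i}$, every proximal normal to $\cC_{i}$ at $x$ equals $-\nabla b_{i}(x)^{T}y$ for some $y\geq 0$ with $y^{T}b_{i}(x)=0$. The set $\cC$ is practical if all of its pieces are.
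\end{definition}

Practical pieces \cite[Eq. (4.6)]{blanchini} and pieces with affine constraints satisfy the Abadie condition
\begin{equation}
\label{eq:abadie}
\cT_{\cC_{i}}(x)=\cL_{i}(x)\quad\text{for all }x\in\cC_{i}.
\end{equation}
By Farkas's lemma, \eqref{eq:abadie} implies that $\cC_{i}$ is qualified.

\subsection{Preliminary Results}
\begin{theorem}[\cite{clsw}, Ch. 4, Theorem 2.10]
\label{thm:viability}
Let $\cC\subseteq\R^{n}$ be closed. Let $\mathcal{F}$ be a locally bounded set-valued map on $\R^{n}$ with closed graph and nonempty convex values. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal{F}(x)\cap\cT_{\cC}(x)\neq\emptyset$ for all $x\in\cC$.
\item[(b)] $\min_{v\in\mathcal{F}(x)}w^{T}v\leq 0$ for all $x\in\cC$ and all proximal normals $w$ at $x$.
\end{enumerate}
If they hold, then from each $x_{0}\in\cC$ there is a solution of $\dot{x}\in\mathcal{F}(x)$ in $\cC$, defined either for all $t\geq 0$ or until $\|x(t)-x_{0}\|=1$.
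\end{theorem}

The statement in \cite{clsw} assumes linear growth and gives global solutions. The form above follows by multiplying $\mathcal{F}$ by a positive continuous function that equals one on the unit ball about $x_{0}$ and makes the product bounded. This does not affect (a) or (b).

We write $q\in SOS$ if the polynomial $q$ is a sum of squares of polynomials. We need the Positivstellensatz only for equations.

\begin{theorem}[\cite{bcr}, Sec. 4.4]
\label{thm:psatz}
Real polynomials $E_{1},\ldots,E_{L}$ have no common real zero if and only if there are polynomials $\eta_{1},\ldots,\eta_{L}$ with
\begin{equation}
\label{eq:sos}
\Big(\sum_{l=1}^{L}\eta_{l}E_{l}-1\Big)\in SOS.
\end{equation}
\end{theorem}

Given a finite system $\Sigma$ of polynomial equations and inequalities, replace each $q\geq 0$ by $q-\omega^{2}=0$ and each $q>0$ by $q\omega^{2}-1=0$, with a new variable $\omega$ each time. We let $\mathrm{SOS}(\Sigma)$ denote the constraint \eqref{eq:sos} for the resulting equations. It is feasible if and only if $\Sigma$ has no real solution. Once the degrees of the $\eta_{l}$ are fixed, it is a semidefinite program with one semidefinite block.

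The classes $\forall\R$ and $\forall\exists\R$ consist of the problems that reduce in polynomial time to the truth of sentences over the reals with quantifier prefix $\forall$ and $\forall\exists$, respectively.

\begin{theorem}[\cite{ss}, Proposition 2.6 and Corollary 1.3]
\label{thm:ss}
Deciding whether an integer polynomial of degree at most nine is nonnegative everywhere is $\forall\R$-complete. Deciding sentences
\begin{equation}
\label{eq:sentence}
\forall y\in[-1,1]^{k}\ \ \exists a\in[-1,1]^{k'}:\ \varphi(y,a)
\end{equation}
is $\forall\exists\R$-complete, where $\varphi$ is built by $\wedge$ and $\vee$ from strict inequalities between arithmetic terms.
\end{theorem}

\begin{theorem}[\cite{bpr}, Theorem 14.16]
\label{thm:qe}
A formula of length $\ell$ over the reals, with integer coefficients and a fixed number of quantifier blocks, is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and bit sizes at most $2^{\ell^{O(1)}}$.
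\end{theorem}

\section{Problem Formulation: Verification without Practicality}
\label{sec:verification}
We first construct the certificate for bounded input sets. We then consider the cases in which gradients suffice, unbounded input sets, and computational complexity.

\subsection{Viability Verification}
\label{subsec:main}
\begin{problem}
\label{prob:viability}
Given the system \eqref{eq:dynamics} and any set $\cC$ of the form \eqref{eq:set}, decide whether $\cC$ is viable.
\end{problem}

In this subsection $\cU$ is bounded. We reduce viability to a statement about balls, express that statement by multipliers for each piece, and then apply Theorem \ref{thm:psatz}. The proofs are in Appendix \ref{app:main}.

Fix a polynomial $\kappa\geq 1$ such that
\begin{equation}
\label{eq:kappa}
\|F(x',u)\|,\ \Big\|\frac{\partial F}{\partial x}(x',u)\Big\|,\ \|\nabla^{2}b_{ij}(x')\|\ \leq\ \kappa(x)
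\end{equation}
for all $i,j$, all $u\in\cU$, and all $x,x'$ with $\|x'-x\|\leq 1$. An explicit choice is
\begin{equation}
\label{eq:kappa-explicit}
\kappa(x)=\kappa_{0}\,\rho\,(2+\|x\|^{2})^{d}.
\end{equation}
Here $\rho\geq 1$ bounds $\|u\|_{\infty}$ on $\cU$, and $\kappa_{0}$ is one plus the sum of the absolute values of all coefficients of the entries of $F$, $\partial F/\partial x$, and the Hessians $\nabla^{2}b_{ij}$.

Consider the following conditions on $x,w\in\R^{n}$, $\tau\in\R$, and $\lambda\in\R^{p}$:
\begin{equation}
\label{eq:push}
\begin{gathered}
\tau>0,\qquad 4\|w\|^{2}\leq 1,\qquad\lambda\geq 0,\\
A^{T}\lambda+g(x)^{T}w=0,\quad w^{T}f(x)-c^{T}\lambda=2\kappa(x)\tau.
\end{gathered}
\end{equation}
They imply that $w^{T}F(x,u)\geq 2\kappa(x)\tau$ for all $u\in\cU$, so every input moves the state in the direction $w$. Define
$$\cB(w,\tau)=\{\xi: 2w^{T}\xi-\|\xi\|^{2}\geq\tau^{2}\}.$$
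This is the closed ball with center $w$ and squared radius $\|w\|^{2}-\tau^{2}$. Under \eqref{eq:push} it lies in the unit ball. We call $(x,w,\tau,\lambda)$ a \emph{witness} if $x\in\cC$, \eqref{eq:push} holds, and $x+\cB(w,\tau)$ is disjoint from $\cC$.

\begin{lemma}
\label{lem:ball}
If $\cC$ is viable, then no witness exists. If $\cC$ is not viable, then there are $x\in\cC$, a proximal normal $w$ at $x$, and $\tau,\lambda$ such that $(x,\alpha w,\alpha\tau,\alpha\lambda)$ is a witness for all sufficiently small $\alpha>0$.
\end{lemma}

The same ball is used for all pieces, and the input enters only through $\lambda$. We can therefore treat the pieces separately. For a qualified piece we use a multiplier $y_{i}\in\R^{r_{i}}$ and the conditions
\begin{equation}
\label{eq:first}
\begin{gathered}
y_{i}\geq 0,\qquad\kappa(x)\textstyle\sum_{j}y_{ij}\leq 1,\\
2y_{i}^{T}b_{i}(x)+\|\nabla b_{i}(x)^{T}y_{i}+2w\|^{2}\leq 0.
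\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:first}
(a) If \eqref{eq:push} and \eqref{eq:first} hold, then $x+\cB(w,\tau)$ is disjoint from $\cC_{i}$.
(b) Let $\cC_{i}$ be qualified, and let $w$ be a proximal normal to $\cC$ at $x\in\cC$. Then \eqref{eq:first}, with $\alpha w$ in place of $w$, has a solution $y_{i}$ for all sufficiently small $\alpha>0$.
\end{lemma}

Condition \eqref{eq:first} does not refer to the active constraints, or even to whether $x\in\cC_{i}$. This is what removes the enumeration. For the remaining pieces we use a nonlinear theorem of the alternative, in which the degrees of the multipliers do not depend on the coefficients of the data.

\begin{lemma}
\label{lem:alternative}
Let $q_{0},\ldots,q_{e}$ be polynomials in $\zeta\in\R^{\nu}$. Suppose that $\{q_{0}\geq 0\}$ lies in the unit ball and that $q_{0}(\zeta)\to-\infty$ as $\|\zeta\|\to\infty$. Let $D>\sum_{j}\deg q_{j}$ be even, and set
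$$G_{k}=\zeta_{k}^{D-1}-\frac{\partial}{\partial\zeta_{k}}\prod_{j=0}^{e}(1+tq_{j}),\qquad k=1,\ldots,\nu.$$
Then $\{\zeta: q_{0}(\zeta)\geq 0,\ldots,q_{e}(\zeta)\geq 0\}$ is empty if and only if there are a number $t\geq 0$, polynomials $\phi,\phi_{0},\ldots,\phi_{e}$ of degree at most $\nu D$, and polynomials $h_{1},\ldots,h_{\nu}$ of degree at most $2\nu D$ such that, identically in $\zeta$,
\begin{equation}
\label{eq:alternative}
1+\phi^{2}+\sum_{j=0}^{e}\phi_{j}^{2}\,(1+tq_{j})=\sum_{k=1}^{\nu}h_{k}G_{k}.
\end{equation}
\end{lemma}

To apply the lemma to $\cC_{i}$, let $J$ be a nonempty set of $n_{i}$ coordinates that includes all those on which $b_{i}$ depends. Let $D_{i}$ be the least even integer greater than $r_{i}d+2$. For $\zeta\in\R^{J}$, put
\begin{equation}
\label{eq:q}
\begin{aligned}
q_{0}(\zeta)&=\|w\|^{2}-\tau^{2}-\|\zeta-w_{J}\|^{2},\\
q_{j}(\zeta)&=b_{ij}(x_{J}+\zeta),\qquad j=1,\ldots,r_{i}.
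\end{aligned}
\end{equation}
The set $\{q_{0}\geq 0\}$ is the projection of $\cB(w,\tau)$ onto $\R^{J}$. Hence $x+\cB(w,\tau)$ misses $\cC_{i}$ exactly when the inequalities $q_{j}\geq 0$, $j=0,\ldots,r_{i}$, have no common solution.

For $I\subseteq\{1,\ldots,s\}$, let $\Sigma_{I}$ be the system consisting of:
\begin{enumerate}
\item the conditions, in a variable $\mu\in\R^{s}$,
\begin{equation}
\label{eq:member}
\|\mu\|^{2}=1,\qquad\mu_{i}^{2}\,b_{ij}(x)\geq 0\ \text{ for all }i,j,
\end{equation}
which are solvable exactly when $x\in\cC$;
\item the conditions \eqref{eq:push};
\item for each $i\in I$, the conditions \eqref{eq:first};
\item for each $i\notin I$, the condition $t\geq 0$ and the equations obtained by comparing coefficients of $\zeta$ in \eqref{eq:alternative}, with data \eqref{eq:q} and $D=D_{i}$. The number $t$ and the coefficients of $\phi,\phi_{j},h_{k}$ are new variables, separate for each $i$.
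\end{enumerate}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\cU$ be a nonempty bounded polyhedron, let $f$ and $g$ be polynomial, and let $\cC$ be any set of the form \eqref{eq:set}. Let $I$ be any set of indices of qualified pieces, possibly empty. Then $\cC$ is viable if and only if the single constraint $\mathrm{SOS}(\Sigma_{I})$ is feasible.

The numbers of indeterminates and of polynomials $E_{l}$ in this constraint are at most
$$O(n+m+p+r)+\sum_{i\notin I}(r_{i}+n_{i}+2)(9D_{i})^{n_{i}},$$
where $D_{i}\leq r_{i}d+4$. Each $E_{l}$ has degree at most $2d+1$, except those from a piece $i\notin I$, which have degree at most $2D_{i}$.
\end{theorem}

The choice $I=\emptyset$ requires no knowledge about the set. A solution of $\mathrm{SOS}(\Sigma_{I})$ of any degree proves viability, and every viable set has a solution of some degree.

\textbf{Example 1:} Let $\cC=\{x: x_{2}\geq 0,\ x_{1}^{3}-x_{2}\geq 0\}$, which has a cusp at the origin, and let
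$$\dot{x}_{1}=\beta,\qquad\dot{x}_{2}=3x_{1}^{2}u,\qquad|u|\leq 1,$$
with $\beta=\pm 1$. For both signs, some velocity lies in $\cL_{1}(x)$ at every $x\in\cC$: take $u=0$ on the lower boundary and $u=\beta$ on the upper boundary. The programs of \cite{clark}, applied outside their hypothesis, would accept both systems. For $\beta=-1$, however, $x=0$, $w=(-1/2,0)^{T}$, $\lambda=0$, and $\tau=1/(4\kappa(0))$ form a witness, because $\cB(w,\tau)\subseteq\{\xi_{1}<0\}$. So $\mathrm{SOS}(\Sigma_{\emptyset})$ is infeasible. For $\beta=1$, constant inputs $u\in[0,1]$ follow the curves $x_{2}=ux_{1}^{3}$, which cover $\cC$, so $\mathrm{SOS}(\Sigma_{\emptyset})$ is feasible.

\subsection{Special Cases in Which Gradients Suffice}
\label{subsec:special}
\subsubsection{Qualified Pieces and Bounded Inputs}
Taking $I=\{1,\ldots,s\}$ in Theorem \ref{thm:main} gives the following.

\begin{corollary}
If $\cU$ is bounded and all pieces are qualified, in particular if $\cC$ is practical, then viability is equivalent to one SOS constraint built from $O(n+m+p+r)$ polynomials of degree at most $2d+1$ in $O(n+m+p+r)$ indeterminates.
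\end{corollary}

\subsubsection{Practical Pieces and Arbitrary Input Polyhedra}
One constraint also suffices in the full setting of \cite[Theorem 5]{clark}, where $\cU$ may be unbounded. Let $\Sigma^{\ast}$ consist of \eqref{eq:member} and, for every $i$, the conditions
\begin{equation}
\label{eq:farkas}
\begin{gathered}
y_{i}\geq 0,\qquad\lambda_{i}\geq 0,\qquad z_{i}=y_{i}^{T}b_{i}(x)\leq 0,\\
A^{T}\lambda_{i}-g(x)^{T}\nabla b_{i}(x)^{T}y_{i}=z_{i}e_{i},\\
y_{i}^{T}\nabla b_{i}(x)f(x)+c^{T}\lambda_{i}+1=z_{i}e_{i}',
\end{gathered}
\end{equation}
in variables $y_{i}\in\R^{r_{i}}$, $\lambda_{i}\in\R^{p}$, $e_{i}\in\R^{m}$, and $z_{i},e_{i}'\in\R$. This system has $O(n+r+s(m+p))$ variables and constraints.

\begin{theorem}
\label{thm:abadie}
Let $\cU$ be any nonempty polyhedron, and suppose that every piece satisfies \eqref{eq:abadie}. Then $\cC$ is viable if and only if $\mathrm{SOS}(\Sigma^{\ast})$ is feasible.
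\end{theorem}

\begin{proof}
Fix $x$ and $i$. If $x\notin\cC_{i}$, let $y_{i}$ be the unit vector of a violated constraint and let $\lambda_{i}=0$. Then $z_{i}<0$, so \eqref{eq:farkas} can be solved for $e_{i}$ and $e_{i}'$.

If $x\in\cC_{i}$, the first line of \eqref{eq:farkas} forces $z_{i}=0$, so $y_{i}$ is supported on the active constraints. By Farkas's lemma, \eqref{eq:farkas} is then solvable exactly when no $u\in\cU$ has $F(x,u)\in\cL_{i}(x)=\cT_{\cC_{i}}(x)$.

Thus $\Sigma^{\ast}$ is solvable exactly when some $x\in\cC$ has no tangent input. Theorem \ref{thm:psatz} completes the proof.
\end{proof}

\subsubsection{The Limit of the Linearized Test}
Let $\cL(x)$ be the union of the cones $\cL_{i}(x)$ over the pieces containing $x$. The programs of \cite{clark} and the constraint $\mathrm{SOS}(\Sigma^{\ast})$ both check that
\begin{equation}
\label{eq:linearized}
F(x,\cU)\cap\cL(x)\neq\emptyset\quad\text{for all }x\in\cC.
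\end{equation}
For bounded inputs, we can identify the descriptions \eqref{eq:set} for which this test is always correct.

\begin{proposition}
\label{prop:weakest}
For a fixed description \eqref{eq:set}, the following are equivalent:
\begin{enumerate}
\item[(a)] For every system \eqref{eq:dynamics} with bounded $\cU$, condition \eqref{eq:linearized} holds if and only if $\cC$ is viable.
\item[(b)] For every $x\in\cC$ and every proximal normal $w$ at $x$, there are points $x_{k}\in\cC$, possibly equal to $x$, with $x_{k}\to x$ and $\max\{w^{T}v: v\in\cL(x_{k}),\ \|v\|\leq 1\}\to 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Viability always implies \eqref{eq:linearized}. Assume (b) and \eqref{eq:linearized}, and take $x,w,x_{k}$ as in (b). Choose $u_{k}\in\cU$ with $F(x_{k},u_{k})\in\cL(x_{k})$. These velocities are bounded, so a limit point $u$ of the $u_{k}$ satisfies $w^{T}F(x,u)\leq 0$. By Theorem \ref{thm:viability}, $\cC$ is viable.

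Now suppose that (b) fails at $\bar{x}$ for some $w$, with $\|w\|=1$. Then there is $\delta>0$ such that, for each $x\in\cC$ with $\|x-\bar{x}\|\leq\delta$, some $v\in\cL(x)$ has $w^{T}v=1$ and $\|v\|\leq 1/\delta$. Consider
$$\dot{x}=\big(1-u_{0}\delta^{-2}\|x-\bar{x}\|^{2}\big)w+\delta^{-1}(u-ww^{T}u)$$
with $(u_{0},u)\in[-1,1]^{n+1}$. If $\|x-\bar{x}\|\leq\delta$, the input $(0,\delta v)$ gives the velocity $v$. Otherwise the input $(\delta^{2}/\|x-\bar{x}\|^{2},0)$ gives velocity zero. So \eqref{eq:linearized} holds. Every velocity at $\bar{x}$ has inner product $1$ with $w$, so $\cC$ is not viable.
\end{proof}

\subsection{Generalization to Unbounded Inputs}
\label{subsec:unbounded}
When $\cU$ is unbounded, viability alone does not provide safe trajectories, even for a half-plane.

\textbf{Example 2:} Let $\cC=\{x_{2}\geq 0\}$, $\dot{x}_{1}=1$, $\dot{x}_{2}=-x_{1}^{2}+x_{1}^{4}u$, and $\cU=\R$. The input $u=x_{1}^{-2}$ is tangent when $x_{1}\neq 0$, and every input is tangent when $x_{1}=0$. So $\cC$ is viable. From the origin, however, every locally integrable input gives $x_{2}(t)\leq-t^{3}/3+t^{4}\int_{0}^{t}|u|$, which is negative for small $t>0$.

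We therefore certify viability with locally bounded inputs. Let $k_{0}\geq 1$ be such that $\cU$ meets $[-k_{0},k_{0}]^{m}$. For an integer $k\geq k_{0}$, set $\rho_{k}(x)=(k+\|x\|^{2})^{k}$ and
$$\cU_{k}(x)=\{u\in\cU:\|u\|_{\infty}\leq\rho_{k}(x)\}.$$
Form $\Sigma_{I}^{k}$ from $\Sigma_{I}$ by appending these $2m$ bounds to $(A,c)$ and taking $\rho=\rho_{k}(x)$ in \eqref{eq:kappa-explicit}. Then \eqref{eq:kappa} holds for $u\in\cU_{k}(x)$.

\begin{theorem}
\label{thm:unbounded}
Let $\cU$ be any nonempty polyhedron, and let $\cC$ and $I$ be as in Theorem \ref{thm:main}. Then $\cC$ is viable with locally bounded inputs if and only if $\mathrm{SOS}(\Sigma_{I}^{k})$ is feasible for some $k\geq k_{0}$. In that case every point of $\cC$ is the initial state of a trajectory that stays in $\cC$ on a time interval of positive length.
\end{theorem}

The proof is at the end of Appendix \ref{app:main}.

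\subsection{Computational Complexity of Problem \ref{prob:viability}}
\label{subsec:complexity}
It is natural to ask whether the exponential term in Theorem \ref{thm:main} can be replaced by a polynomial one. In this subsection the data are rational, and polynomials are given as lists of monomials with exponents in unary.

\begin{theorem}
\label{thm:complexity}
(a) Restricted to practical sets, Problem \ref{prob:viability} is $\forall\R$-complete.

(b) Without this restriction, Problem \ref{prob:viability} is $\forall\exists\R$-complete. It remains so when the system is linear with a single input, $\cU=[-1,1]$, and $\cC$ is one compact piece defined by polynomials of degree at most three.
\end{theorem}

The proof is in Appendix \ref{app:complexity}. Both upper bounds allow unbounded $\cU$. The next consequence applies even to tests that, like that of \cite{clark}, use exponentially many programs.

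\begin{corollary}
\label{cor:barrier}
Suppose that a polynomial-time algorithm maps each instance of Problem \ref{prob:viability} and each binary index of a prescribed polynomial length to a system of polynomial equations and inequalities, in such a way that $\cC$ is viable if and only if all of these systems are infeasible. Then $\forall\exists\R=\forall\R$. This holds even if the algorithm handles only the single-input linear instances of Theorem \ref{thm:complexity}(b).
\end{corollary}

\begin{proof}
A constant-free nondeterministic real machine can recognize non-viability in polynomial time by guessing an index and a solution of its system. The languages recognized in this way are the complements of those in $\forall\R$ \cite[Sec. 1]{ss}. Hence a $\forall\exists\R$-complete problem lies in $\forall\R$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
For polynomial control-affine systems with inputs in a bounded polyhedron, viability of any closed semi-algebraic set is equivalent to one explicit SOS constraint. Practicality is thus not needed for exact verification. It does affect the cost, since dropping it moves the problem from $\forall\R$-complete to $\forall\exists\R$-complete.

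Two questions remain. We have not bounded the degrees of the multipliers $\eta_{l}$ or tested the programs numerically, so we do not claim that the single program is solved faster than the family it replaces. Also, for degenerate sets with unbounded inputs, our certificate concerns locally bounded inputs. For the weaker pointwise notion in that case, we determine the complexity but give no explicit certificate.

\appendices
\section{Proofs from Sections \ref{subsec:main} and \ref{subsec:unbounded}}
\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Suppose that $\cC$ is viable, $x\in\cC$, and \eqref{eq:push} holds. Write $\kappa=\kappa(x)$. For all $u\in\cU$,
$$w^{T}F(x,u)=w^{T}f(x)-\lambda^{T}Au\geq w^{T}f(x)-\lambda^{T}c=2\kappa\tau.$$
Since $\|w\|\leq 1/2$ and $\|F(x,u)\|\leq\kappa$, we have $\tau\leq 1/4$.

Theorem \ref{thm:viability}, applied to $\mathcal{F}(\cdot)=F(\cdot,\cU)$, gives a trajectory $\chi$ in $\cC$ with $\chi(0)=x$. Its speed is at most $\kappa$ while it is within distance one of $x$. It is therefore defined on $[0,T]$, where $T=\tau/\kappa$, and satisfies $\|\chi(t)-x\|\leq\tau$ there. For almost every such $t$ we have $\dot{\chi}(t)=F(\chi(t),u)$ for some $u\in\cU$, and \eqref{eq:kappa} gives $\|F(\chi(t),u)-F(x,u)\|\leq\kappa\tau$. Hence $w^{T}\dot{\chi}(t)\geq\frac{3}{2}\kappa\tau$. For $\xi=\chi(T)-x$ we obtain
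$$2w^{T}\xi-\|\xi\|^{2}\geq 3\tau^{2}-\tau^{2}\geq\tau^{2}.$$
So $\chi(T)$ lies in both $\cC$ and $x+\cB(w,\tau)$, and $(x,w,\tau,\lambda)$ is not a witness.

Now suppose that $\cC$ is not viable. By Theorem \ref{thm:viability}, there are $x\in\cC$ and a proximal normal $w$ at $x$ with $\gamma=\min_{u\in\cU}w^{T}F(x,u)>0$. Linear programming duality gives $\lambda\geq 0$ with $A^{T}\lambda+g(x)^{T}w=0$ and $w^{T}f(x)-c^{T}\lambda=\gamma$. Put $\tau=\gamma/(2\kappa(x))$. For small $\alpha>0$, the tuple $(x,\alpha w,\alpha\tau,\alpha\lambda)$ satisfies \eqref{eq:push}. Moreover \eqref{eq:proximal} holds, so $2\alpha w^{T}\xi-\|\xi\|^{2}\leq 0<(\alpha\tau)^{2}$ whenever $x+\xi\in\cC$. The tuple is thus a witness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:first}]
(a) Let $\xi\in\cB(w,\tau)$, so that $\|\xi\|\leq 1$. By Taylor's theorem, \eqref{eq:kappa}, and the first line of \eqref{eq:first},
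$$y_{i}^{T}b_{i}(x+\xi)\leq y_{i}^{T}b_{i}(x)+y_{i}^{T}\nabla b_{i}(x)\xi+\tfrac{1}{2}\|\xi\|^{2}.$$
Add the inequality $\tau^{2}\leq 2w^{T}\xi-\|\xi\|^{2}$, and write $v=\nabla b_{i}(x)^{T}y_{i}+2w$. This gives
\begin{align*}
y_{i}^{T}b_{i}(x+\xi)+\tau^{2}&\leq y_{i}^{T}b_{i}(x)+v^{T}\xi-\tfrac{1}{2}\|\xi\|^{2}\\
&\leq y_{i}^{T}b_{i}(x)+\tfrac{1}{2}\|v\|^{2}\leq 0.
\end{align*}
Since $y_{i}\geq 0$ and $\tau>0$, some $b_{ij}(x+\xi)$ is negative.

(b) If $x\in\cC_{i}$, then $2w$ is also a proximal normal to $\cC_{i}$ at $x$. So there is $y\geq 0$ with $y^{T}b_{i}(x)=0$ and $\nabla b_{i}(x)^{T}y+2w=0$. If $x\notin\cC_{i}$, let $y$ be the unit vector of a violated constraint, so that $y^{T}b_{i}(x)<0$. In both cases take $y_{i}=\alpha y$. The last condition of \eqref{eq:first} becomes
$$2\alpha\,y^{T}b_{i}(x)+\alpha^{2}\|\nabla b_{i}(x)^{T}y+2w\|^{2}\leq 0.$$
This and the other conditions hold for small $\alpha>0$.
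\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alternative}]
Let $Z=\{\zeta: q_{j}(\zeta)\geq 0\ \forall j\}$ and $\Omega_{t}=\{\zeta: 1+tq_{j}(\zeta)\geq 0\ \forall j\}$. Define
$$\Phi(\zeta)=\prod_{j=0}^{e}(1+tq_{j}(\zeta))-\frac{1}{D}\sum_{k=1}^{\nu}\zeta_{k}^{D},$$
so that $G_{k}=-\partial\Phi/\partial\zeta_{k}$.

Suppose first that $\zeta^{\ast}\in Z$, and let $t\geq 0$. Then $\zeta^{\ast}\in\Omega_{t}$ and $\|\zeta^{\ast}\|\leq 1$, so $\Phi(\zeta^{\ast})\geq 1-1/D>0$. The product has degree less than $D$ and $D$ is even, so $\Phi\to-\infty$ at infinity. Hence $\Phi$ attains a positive maximum on the closed set $\Omega_{t}$ at some $\hat{\zeta}$. The product is positive at $\hat{\zeta}$, so none of its factors vanishes, and $\hat{\zeta}$ is an interior point of $\Omega_{t}$. Thus $G_{k}(\hat{\zeta})=0$ for all $k$. At $\hat{\zeta}$, the right side of \eqref{eq:alternative} is zero and the left side is at least one. So \eqref{eq:alternative} cannot hold.

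Suppose now that $Z$ is empty. For $t>0$ the sets $\Omega_{t}$ are compact, decrease with $t$, and have intersection $Z$. We may therefore fix $t>0$ with $\Omega_{t}=\emptyset$.

In a graded monomial order, the leading monomials $\zeta_{k}^{D-1}$ of the $G_{k}$ are pairwise coprime. So the $G_{k}$ form a Gr\"obner basis \cite[Ch. 2]{clo}, and the division algorithm gives two facts. First, each element of $\mathcal{A}=\R[\zeta]/(G_{1},\ldots,G_{\nu})$ has a representative of degree at most $D-2$ in every variable. Second, each $P$ in the ideal equals $\sum_{k}h_{k}G_{k}$ with $\deg h_{k}\leq\deg P-(D-1)$.

The algebra $\mathcal{A}$ has finite dimension. It is thus a finite product of local algebras, each with a nilpotent maximal ideal and residue field $\R$ or $\mathbb{C}$. In such a factor, an element whose residue is a nonzero square is itself a square, because the binomial series for $\sqrt{1+\epsilon}$ terminates when $\epsilon$ is nilpotent. We make the left side of \eqref{eq:alternative} vanish in each factor.
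\begin{itemize}
\item If the residue field is $\mathbb{C}$, choose $\phi$ with $\phi^{2}=-1$ and set all $\phi_{j}=0$.
\item If the residue field is $\R$, the residue map is evaluation at a real point. Since $\Omega_{t}=\emptyset$, some $1+tq_{j}$ is negative there. Choose $\phi_{j}$ with $\phi_{j}^{2}=-(1+tq_{j})^{-1}$, and set the other multipliers to zero.
\end{itemize}
These choices define elements of $\mathcal{A}$, which we represent by polynomials of degree at most $\nu(D-2)$. The left side of \eqref{eq:alternative} then lies in the ideal and has degree at most $2\nu(D-2)+D-1$. The second fact supplies $h_{k}$ of degree at most $2\nu D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:psatz}, we must show that $\Sigma_{I}$ is solvable if and only if $\cC$ is not viable.

Take a solution of $\Sigma_{I}$. Then $x\in\cC$ and \eqref{eq:push} holds. The ball $x+\cB(w,\tau)$ misses $\cC_{i}$, by Lemma \ref{lem:first}(a) if $i\in I$ and by Lemma \ref{lem:alternative} if $i\notin I$. So we have a witness, and $\cC$ is not viable by Lemma \ref{lem:ball}.

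Conversely, let $\cC$ be non-viable, and take the witnesses $(x,\alpha w,\alpha\tau,\alpha\lambda)$ of Lemma \ref{lem:ball}. By Lemma \ref{lem:first}(b), we can fix $\alpha$ so small that \eqref{eq:first} is solvable for every $i\in I$. For $i\notin I$ the ball misses $\cC_{i}$, so Lemma \ref{lem:alternative} provides the variables of that piece. Finally, \eqref{eq:member} is solvable because $x\in\cC$.

It remains to count. Conditions \eqref{eq:push}, \eqref{eq:first}, \eqref{eq:member}, and $t\geq 0$ give $O(n+m+p+r)$ variables and equations, including slack variables. With $\kappa$ as in \eqref{eq:kappa-explicit}, their degrees are at most $2d+1$. For $i\notin I$, write $\nu=n_{i}$ and $D=D_{i}\geq 4$. The identity \eqref{eq:alternative} and its $r_{i}+\nu+2$ unknown polynomials have degree at most $3\nu D$ in $\zeta$. Each therefore has at most
$$\binom{3\nu D+\nu}{\nu}\leq\big(\mathrm{e}\,(3D+1)\big)^{\nu}\leq(9D)^{\nu}$$
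coefficients. In the variables of $\Sigma_{I}$, the resulting equations have degree at most $1+(r_{i}+1)+(r_{i}d+2)\leq 2D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
Suppose that $\Sigma_{I}^{k}$ has no solution. The map $\mathcal{F}(x)=F(x,\cU_{k}(x))$ meets the hypotheses of Theorem \ref{thm:viability}. If condition (b) of that theorem failed at some $x$, the constructions in the proofs of Lemma \ref{lem:ball} and Theorem \ref{thm:main} would give a solution of $\Sigma_{I}^{k}$, since they use the input set only at $x$. So (b) holds. Hence every $x\in\cC$ has a tangent input in $\cU_{k}(x)$, and Theorem \ref{thm:viability} also gives the trajectories.

Conversely, let $\cC$ be viable with locally bounded inputs. For $R\geq 0$, let $M(R)$ be the infimum of those $M\geq 0$ such that each $x\in\cC$ with $\|x\|\leq R$ has a tangent input with $\|u\|_{\infty}\leq M$. This function is finite, nondecreasing, and semi-algebraic, so it has polynomial growth \cite[Proposition 2.6.1]{bcr}. Choose integers $M_{0}\geq k_{0}$ and $l\geq 0$ with $M(R)<M_{0}(1+R)^{l}$ for all $R$. Then condition (a) of Theorem \ref{thm:viability} holds for $\mathcal{F}(x)=F(x,\cU'(x))$, where
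$$\cU'(x)=\{u\in\cU:\|u\|_{\infty}\leq M_{0}(1+\|x\|)^{l}\}.$$
Let $k\geq\max\{3,l+1,M_{0}\}$. Then $\rho_{k}(x)\geq M_{0}(2+\|x\|)^{l}$, so $\cU'(x')\subseteq\cU_{k}(x)$ whenever $\|x'-x\|\leq 1$. Thus, while it is within distance one of $x$, the trajectory from $x$ uses only inputs in $\cU_{k}(x)$. The first part of the proof of Lemma \ref{lem:ball} now applies with $\cU_{k}(x)$ in place of $\cU$ and excludes a witness. By Lemmas \ref{lem:first}(a) and \ref{lem:alternative}, $\Sigma_{I}^{k}$ has no solution.
\end{proof}

\section{Proof of Theorem \ref{thm:complexity}}
\label{app:complexity}
We begin by putting \eqref{eq:sentence} into a convenient form, using standard arguments as in \cite{ss,dcosta}.

\begin{lemma}
\label{lem:normal}
It is $\forall\exists\R$-hard to decide sentences
\begin{equation}
\label{eq:normal}
\forall y\in[0,1]^{k}\ \ \exists a\in[0,1]^{N}:\ \bigwedge_{i=1}^{M}P_{i}(y,a)\geq 0,
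\end{equation}
where the $P_{i}$ are rational polynomials of degree at most two.
\end{lemma}

\begin{proof}
Write each atom of \eqref{eq:sentence} as $Q>0$. Replace the atom by $Q$, $\wedge$ by $\min$, and $\vee$ by $\max$. This yields a continuous function $V(y,a)$, and the sentence is true exactly when $\epsilon^{\ast}=\min_{y}\max_{a}V(y,a)$ is positive.

The set $(-\infty,\epsilon^{\ast}]$ is defined by \eqref{eq:sentence} with atoms $Q\geq\epsilon$. By Theorem \ref{thm:qe}, $\epsilon^{\ast}$ is a root of a nonzero integer polynomial whose coefficients have singly exponential bit size. Cauchy's root bound gives a polynomially bounded integer $\ell$, depending only on the length of the sentence, such that $\epsilon^{\ast}>0$ if and only if $\epsilon^{\ast}\geq 2^{-2^{\ell}}$.

We obtain $2^{-2^{\ell}}$ from $1/2$ by $\ell$ squarings, with one existential variable for each. We also introduce an existential variable for each node of the expression tree of $V$. Each node is described by constraints of degree at most two. For example, $v=\min(v_{1},v_{2})$ is equivalent to $v\leq v_{1}$, $v\leq v_{2}$, and $(v-v_{1})(v-v_{2})=0$. Add the constraint $V\geq 2^{-2^{\ell}}$, and write each equation as two inequalities. Since the expression is a tree, its node values are bounded by a number of polynomial bit size. An affine change of each variable then gives \eqref{eq:normal}.
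\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}(a)]
The system $\Sigma^{\ast}$ can be written in polynomial time, so Theorem \ref{thm:abadie} gives membership in $\forall\R$. For hardness we adapt the reduction in \cite[Theorem 8]{clark}. The half-space $\{x_{n+1}\geq 0\}$ is practical. Under $\dot{x}_{1}=\cdots=\dot{x}_{n}=0$ and $\dot{x}_{n+1}=P(x_{1},\ldots,x_{n})$, it is viable exactly when $P$ is nonnegative. Apply Theorem \ref{thm:ss}.
\end{proof}

\begin{proof}[Proof of hardness in Theorem \ref{thm:complexity}(b)]
Take a sentence \eqref{eq:normal}, and index $a$ by $0,\ldots,N-1$. Call $a\in[0,1]^{N}$ \emph{feasible for} $y$ if all $P_{i}(y,a)\geq 0$. Let $K=N(2N)^{N}$, and consider the single-input linear system
\begin{equation}
\label{eq:linear}
\begin{aligned}
\dot{y}&=0,\qquad\dot{\theta}=-\theta,\\
\dot{z}_{l}&=-(l+1)z_{l}-z_{l+1},\quad 0\leq l\leq N-2,\\
\dot{z}_{N-1}&=-Nz_{N-1}-Ku,\qquad|u|\leq 1.
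\end{aligned}
\end{equation}
We construct a set in which the state $z$ must encode a feasible $a$ as soon as $\theta$ drops below one.

\emph{Step 1: Trajectories that encode $a$.} For $0\leq l\leq N$, put
$$\hat{z}_{l}(\theta,a)=\theta^{l+1}\frac{d^{l}}{d\theta^{l}}\sum_{j=0}^{N-1}a_{j}(\theta-1)^{N+j},$$
and let $\hat{z}=(\hat{z}_{0},\ldots,\hat{z}_{N-1})$. Differentiation gives $-\theta\,\partial_{\theta}\hat{z}_{l}=-(l+1)\hat{z}_{l}-\hat{z}_{l+1}$. So $z=\hat{z}(\theta(t),a)$ solves \eqref{eq:linear} with $u=\hat{z}_{N}(\theta(t),a)/K$. For $\theta\in[0,1]$ and $a\in[0,1]^{N}$,
$$|\hat{z}_{l}(\theta,a)|\leq N(2N)^{l}\theta^{l+1}(1-\theta)^{N-l}.$$
Hence $|u|\leq 1$, and $|\hat{z}_{l}|\leq K\theta(1-\theta)$ for $l<N$.

\emph{Step 2: Decoding.} For $0\leq l,j<N$, let $W_{lj}=(N+j)!/(N+j-l)!$. Row $l$ of $W$ lists the values of a monic polynomial of degree $l$ at $N,\ldots,2N-1$. So $W$ is row equivalent to a Vandermonde matrix and is invertible. For $0<\theta<1$,
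$$(\theta-1)^{l}\theta^{-l-1}\hat{z}_{l}(\theta,a)=\sum_{j}W_{lj}\,a_{j}(\theta-1)^{N+j}.$$
Define the polynomials $\Delta(\theta)=\theta^{N}(\theta-1)^{2N}$ and
$$\Lambda_{j}(\theta,z)=\sum_{l=0}^{N-1}(W^{-1})_{jl}\,(\theta-1)^{N-j+l}\,\theta^{N-1-l}z_{l}.$$
For $0<\theta<1$ we then have $\Delta>0$, and $z=\hat{z}(\theta,a)$ if and only if $a=\Lambda(\theta,z)/\Delta(\theta)$.

\emph{Step 3: The set.} Let $\cC$ be defined by
\begin{equation}
\label{eq:hardset}
\begin{gathered}
y\in[0,1]^{k},\qquad\pm z_{l}\leq K\theta(1-\theta),\\
0\leq\Lambda_{j}\leq\Delta,\qquad\Delta^{2}P_{i}(y,\Lambda/\Delta)\geq 0
\end{gathered}
\end{equation}
for all $l,j,i$. The last expression is a polynomial that is homogeneous of degree two in $(\Lambda,\Delta)$. The first line forces $\theta\in[0,1]$ and makes $\cC$ compact. If $\theta\in\{0,1\}$, it forces $z=0$, and the second line then holds because $\Lambda=0$ and $\Delta=0$. By Steps 1 and 2, $\cC$ consists exactly of
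\begin{itemize}
\item the points $(y,\theta,0)$ with $y\in[0,1]^{k}$ and $\theta\in\{0,1\}$;
\item the points $(y,\theta,\hat{z}(\theta,a))$ with $y\in[0,1]^{k}$, $0<\theta<1$, and $a$ feasible for $y$.
\end{itemize}

\emph{Step 4: Correctness.} Suppose that \eqref{eq:normal} is true. Since $\hat{z}(0,a)=\hat{z}(1,a)=0$, every point of $\cC$ has the form $(y,\theta,\hat{z}(\theta,a))$ with $a$ feasible for $y$. The smooth trajectory of Step 1 from this point stays in $\cC$, so its initial input is tangent. Thus $\cC$ is viable.

Suppose instead that no $a$ is feasible for some $y^{\ast}\in[0,1]^{k}$. By compactness, the same is true for all $y$ near $y^{\ast}$. So, near its point $(y^{\ast},1,0)$, the set $\cC$ lies in the hyperplane $\theta=1$. Every velocity at that point has $\dot{\theta}=-1$, so $\cC$ is not viable.

\emph{Step 5: Reduction to degree three.} The polynomials in \eqref{eq:hardset} have degree at most two in $(y,z)$ and at most $6N$ in $\theta$. Replace $\theta$ by states $\theta_{1},\ldots,\theta_{6N}$, with linear dynamics $\dot{\theta}_{e}=-e\theta_{e}$ and constraints $\pm(\theta_{e+1}-\theta_{1}\theta_{e})\geq 0$. Replace each power $\theta^{e}$, $e\geq 1$, in the expanded constraints by $\theta_{e}$. All constraints now have degree at most three. The new set is the image of $\cC$ under $\theta\mapsto(\theta,\ldots,\theta^{6N})$, and this map carries trajectories to trajectories. So the set is compact and Step 4 applies to it unchanged. All data, including $W^{-1}$, are computable in polynomial time.
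\end{proof}

\begin{proof}[Proof of membership in Theorem \ref{thm:complexity}(b)]
For $x\in\cC$ and $R>0$, call $(\tau,v,u)$ \emph{admissible} if
$$\tau>0,\quad x+\tau v\in\cC,\quad u\in\cU,\quad\|u\|^{2}\leq R.$$
Let $\psi_{x}(R)$ be the infimum of $\tau+\|v-F(x,u)\|^{2}$ over admissible triples. It is finite and nonincreasing for large $R$. By compactness, $\psi_{x}(R)=0$ exactly when $x$ has a tangent input with $\|u\|^{2}\leq R$.

The graph of $(x,R)\mapsto\psi_{x}(R)$ is defined by a formula of polynomial length with a fixed number of quantifier blocks. By Theorem \ref{thm:qe}, it has a quantifier-free description of degree at most $N=2^{\ell}$, where $\ell$ is a fixed polynomial in the input length.

Suppose that $x$ has no tangent input, so that $\psi_{x}>0$. The graph of $\psi_{x}$ is a semi-algebraic subset of the plane with empty interior. Hence one of the describing polynomials, specialized at $x$, is a nonzero polynomial $H(R,\psi)$ that vanishes on the graph for all large $R$. After dividing by a power of $\psi$, we may write $H=H_{0}(R)+\psi H_{1}(R,\psi)$ with $H_{0}\neq 0$ and $\deg H_{1}\leq N-1$. For large $R$, $|H_{0}(R)|$ is bounded below by a positive constant and $\psi_{x}(R)$ is bounded above. So $\psi_{x}(R)\geq\gamma R^{1-N}$ for some $\gamma>0$, and $R^{N}\psi_{x}(R)\geq 1$ for all large $R$.

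If $x$ has a tangent input, then $\psi_{x}(R)=0$ for all large $R$. Consequently, $\cC$ is viable if and only if for all $x\in\cC$ and all $R_{0}>0$ there are $R>R_{0}$ and an admissible $(\tau,v,u)$ with
$$R^{N}\big(\tau+\|v-F(x,u)\|^{2}\big)<1.$$
Computing $R^{N}$ by $\ell$ squarings, with existential variables, turns this into a $\forall\exists$ sentence of polynomial length.
\end{proof}

\end{document}
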